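# Quantum scores at zero temperature: learning random Hamiltonians from a constant number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, learning a Hamiltonian from its Gibbs state takes a number of copies exponential in the inverse temperature, and learning it from its ground state is impossible. We show that arbitrarily weak disorder removes this barrier for quantum lattice models. Take any finite-range Pauli model containing the terms of the transverse-field Ising model, and perturb its coefficients by independent Gaussians. Then a constant number of copies, measured qubit by qubit, determines the coefficients to any prescribed mean squared error in linear time. The constant depends on neither the system size nor the inverse temperature $\beta\in[1,\infty]$. The guarantee covers every state of nearly minimal energy or free-energy density, and assumes no spectral gap and no decay of correlations. Its classical analogue is false.

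The proof rests on a lattice Reeh–Schlieder theorem, which implies that the quantum score detects all but a vanishing fraction of the parameter directions. An optimal-transport argument resolves the rest. When the terms also carry weak known crosstalk, we recover every ratio of coefficients to inverse-polynomial accuracy in polynomial time, again uniformly down to zero temperature.

## 1 Introduction

Score matching learns a statistical model without evaluating its partition function [1]. Dong and Leng [2] recently carried this principle over to density operators (see also [3]). They attach a score to each derivation $\partial_V=-i[V,\cdot]$ and use these scores to learn high-temperature Gibbs states from an optimal number of copies. Their simulations also succeed on some colder instances of the transverse-field Ising model (TFIM), but they caution against expecting a general guarantee. The obstacle is what they call *thermally hidden directions*: changes of the Hamiltonian that affect only states of exponentially small Gibbs weight. Are such directions typical, or do they require fine tuning?

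The worst case is now well understood. Following a sequence of advances [4–8], lattice Hamiltonians can be learned with a copy cost whose dependence on the inverse temperature is $e^{O(\beta)}$ [9]. A factor $e^{\Omega(\beta)}$ is necessary [2, 5], and instance-dependent lower bounds are studied in [10]. The state itself can be learned from polynomially many copies, but that procedure is not time-efficient and does not identify the coefficients [11]. None of these coefficient-learning guarantees survives the limit $\beta\to\infty$.

A separate line of work asks whether one eigenstate determines a local Hamiltonian [12–15]. Qi and Ranard [13] showed that, on a fixed finite lattice, one recoverable example makes almost every Hamiltonian recoverable up to scale. They identified two obstacles in the thermodynamic limit. Their analyticity argument does not cross phase boundaries, and slowly varying rescalings of the Hamiltonian become almost invisible. Bairey, Arad and Lindner [15] gave a local linear algorithm whose cost depends on the singular values of a constraint matrix, which they studied numerically.

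In this paper, we prove learning guarantees that are uniform in the system size and hold down to zero temperature, in every phase. We work in the spirit of smoothed analysis [16]: the coefficients are arbitrary apart from a weak random perturbation. Classical disordered magnets freeze, and their ground states lose most of the information about their couplings. We show that generic quantum fluctuations retain almost all of it.

### 1.1 Summary of main theoretical results

Let $H(\theta)=\sum_{j=1}^m\theta_jP_j$ act on a $d$-dimensional box of $n$ qubits. The $P_j$ are known Pauli strings of range at most $k$ that include the TFIM terms. Let $\theta\sim\mathcal N(\theta^0,\eta^2I)$, where $\theta^0\in[-1,1]^m$ is arbitrary and $\eta>0$ may be as small as we like.

**Theorem 1 (Learning from a constant number of copies, informal).** *For every $\varepsilon>0$ there is $N=N(d,k,\eta,\varepsilon)$ with the following property. On every sufficiently large box and for every $\beta\in[1,\infty]$, single-qubit measurements on $N$ copies of the Gibbs state yield, in time $O(n)$, an estimate with*
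$$\tfrac1m\,\mathbb E\|\hat\theta-\theta\|_2^2\le\varepsilon^2 .$$
*The same holds for any state whose energy density is close enough to that of the ground state.*

The learner knows $\theta^0$ and $\eta$ but not $\beta$. The interesting regime is $\varepsilon\ll\eta$, where it recovers the disorder itself. The formal result is Theorem 8. It rests on the following answer to our opening question, stated formally in Proposition 6 and Theorem 7.

**Theorem 2 (Hidden directions are rare, informal).** *For generic local coefficients, every stationary state has full-rank local marginals, whatever the rest of the system is. Moreover, for every $\alpha>0$, local measurements of the score detect all but an expected fraction $\alpha$ of the parameter directions, with a sensitivity independent of $n$ and $\beta$.*

Our last result reaches high precision without knowledge of $\theta^0$. It requires a weak perturbation of the known terms as well as of the coefficients. The formal result is Theorem 9.

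**Theorem 3 (High-precision learning, informal).** *Suppose that the model omits the fields $Y_x$, and that each term carries weak, known, random crosstalk onto these fields. Then every ratio $\theta_j/\theta_1$ can be learned to error $\varepsilon$ from $\operatorname{poly}(n,1/\eta)/\varepsilon^2$ copies in polynomial time, uniformly in $\beta\in[1,\infty]$.*

**Related techniques.** Our score matrix is the constraint matrix of [15], and the estimator in Theorem 3 is a variant of theirs. Passing from one example to generic coefficients follows [13], but we apply this step to a property of a bounded window. Lemma 4 is a standard double-commutator estimate (compare [18]). We also borrow block decomposition [19], weak side information [20], displacement convexity [21], and the comparison of volume with boundary due to Burton and Keane [22].

## 2 Quantum scores at low temperature

### 2.1 The model and the score matrix

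A *box* is a product of $d$ integer intervals. The system is a box $\Lambda$ of $n$ qubits. Distances are taken in the maximum norm, and $U^{+r}$ is the set of sites of $\Lambda$ within distance $r$ of $U$.

**Definition 1 (Model).** A *model* is a list of distinct nonidentity Pauli strings $P_1,\dots,P_m$ whose supports have diameter at most $k$. The list must contain $X_x$ for every site and $Z_xZ_{x'}$ for every nearest-neighbor edge.

Examples are the inhomogeneous TFIM and the family of all range-$k$ Hamiltonians. Each site lies in at most $D=D(d,k)$ supports, so $n\le m\le Dn$. We write $\pi=\mathcal N(\theta^0,\eta^2I)$, with $\theta^0\in[-1,1]^m$ and $0<\eta\le1$. At $\beta=\infty$, the Gibbs state means the normalized ground-space projector.

For a state $\sigma$, write $\sigma(O)=\operatorname{Tr}(\sigma O)$ and $\mu(\sigma)=(\sigma(P_j))_j$, and let $S(\sigma)$ be its entropy. Define the free energy and the *excess free energy* by
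$$F_T(\theta)=\min_\omega\{\theta\cdot\mu(\omega)-TS(\omega)\},\qquad \Delta_T(\sigma,\theta)=\theta\cdot\mu(\sigma)-TS(\sigma)-F_T(\theta).$$
Put $\Delta=\min_{0\le T\le1}\Delta_T$. This is nonnegative, and it vanishes on every ground state and on every Gibbs state with $\beta\ge1$.

For full-rank $\sigma$, the symmetric score along a Hermitian $V$ is defined by $\partial_V\sigma=\frac12\{S_V,\sigma\}$ [2]. Integration by parts gives $\frac12\sigma(\{S_V,O\})=-\sigma(\partial_VO)$, and the right side makes sense for every state. We use the model terms themselves as the derivation frame. The *score matrix* is
$$K(\sigma)_{O,j}=\sigma(\partial_{P_j}O),$$
where $O$ ranges over local Pauli strings. If $\sigma$ commutes with $H(\theta)$, then $K(\sigma)\theta=0$.

### 2.2 A sum rule

Write $\dot V=i[H,V]$ and $\ddot V=i[H,\dot V]$. The next lemma shows that if the score along $V$ vanishes, then $\dot V$ annihilates the state. Its constants do not depend on $\beta$.

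**Lemma 4.** *Let $\sigma$ be the Gibbs state of any Hamiltonian $H$ at $\beta\in[1,\infty]$. For Hermitian $V$ and $s\ge1$,*
$$\sigma(\dot V^2)\le 2s\,\sigma(\partial_V^2H)+s^{-2}\sigma(\ddot V^2).$$

*Proof.* Let $E_a$ and $p_a$ be the energies and Gibbs weights. For each pair $(a,b)$ put $\nu=|E_a-E_b|$ and $w=\frac12(p_a+p_b)|V_{ab}|^2$. Then $\sigma(\dot V^2)=\sum w\nu^2$ and $\sigma(\ddot V^2)=\sum w\nu^4$. Using $\tanh x\ge x/(1+x)$,
$$\sigma(\partial_V^2H)=\sum_{a,b}(p_a-p_b)(E_b-E_a)|V_{ab}|^2=2\sum w\nu\tanh\frac{\beta\nu}2\ge2\sum\frac{w\nu^2}{2+\nu}.$$
Finally, $\nu^2\le3s\nu^2/(2+\nu)$ when $\nu\le s$, and $\nu^2\le\nu^4/s^2$ otherwise. ∎

### 2.3 Local identifiability

Fix $L$. Suppose that all sides of $\Lambda$ are at least $3L$, and let $\Omega\subset\Lambda$ be a box with sides at most $L$. Put $q=L^d$ and $R=k(16^q+1)$. We call $\Omega^{+R}$ the *window* of $\Omega$.

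Let $y$ list the coefficients of the terms supported in the window, and let $H_y$ be the corresponding part of $H$. Then $[H,O]=[H_y,O]$ for $O$ supported on $\Omega^{+(R-k)}$. Up to translation, only finitely many arrangements of $\Omega$, its window and its terms occur for given $d,k,L$. Constants attached to a window are therefore independent of $n$.

**Lemma 5 (Lattice Reeh–Schlieder theorem).** *There is a nonzero real polynomial $Q$ with the following property. If $Q(y)\ne0$ and $W\ne0$ is an operator on $\Omega$, then the operators $\operatorname{ad}_{H_y}^i(W)$, $0\le i\le16^q$, have no common nonzero null vector.*

The proof is in Appendix A. The name refers to the fact that no nonzero local operator annihilates the vacuum of a relativistic field theory [17].

Define the compact set $\mathcal Y_t=\{y:|Q(y)|\ge t,\ \|y\|_\infty\le1/t\}$. A polynomial $Q$ of degree $e$ in Gaussian variables satisfies $\mathbb P(|Q|\le t)\le Ce\,(t/\|Q\|_{L^2})^{1/e}$ [23]. A top-degree Hermite coefficient gives $\|Q\|_{L^2}\ge c\eta^e$. Together with Markov's inequality for $\|y\|_\infty$, this shows that for $0<t\le1$,
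$$\mathbb P(y\notin\mathcal Y_t)\le Ct^{1/C}/\eta,\qquad C=C(d,k,L). \tag{1}$$

**Definition 2 (Cold state).** A state $\omega$ on the window is *$(y,a)$-cold* if
$$|\omega([H_y,O])|\le a\|O\| \tag{2}$$
for all $O$ on $\Omega^{+(R-k)}$, and
$$\omega(\dot V^2)\le2s\,\omega(\partial_V^2H_y)+s^{-2}\omega(\ddot V^2)+as\|V\|^2 \tag{3}$$
for all Hermitian $V$ on $\Omega$ and all $s\ge1$. The dots refer to $H_y$.

These conditions are closed and semialgebraic in $(y,\omega,a)$, and convex in $\omega$. By Lemma 4, the window marginal of every Gibbs state with $\beta\ge1$ is $(y,0)$-cold.

**Proposition 6 (Local identifiability).** *Suppose that $Q(y)\neq0$.*

*(a) If $\omega$ satisfies (2) with $a=0$, then its marginal on $\Omega$ has full rank.*

*(b) Let $\omega$ be $(y,0)$-cold. Let $V$ be Hermitian, traceless and supported on $U$, where $U^{+k}\subset\Omega$. If $\omega(\partial_VO)=0$ for all $O$ on $U^{+k}$, then $V=0$.*

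*Proof.* (a) Let $W$ act on $\Omega$ with $\omega(W^\dagger W)=0$, and put $W_i=\operatorname{ad}_{H_y}^i(W)$. For $i<16^q$, applying (2) to $W_{i+1}^\dagger W_i$ gives
$$\omega(W_{i+1}^\dagger W_{i+1})=-\omega([H_y,W_{i+1}^\dagger]\,W_i).$$
If $\omega(W_i^\dagger W_i)=0$, the right side vanishes by Cauchy–Schwarz. By induction, every $W_i$ annihilates the support of $\omega$. Lemma 5 gives $W=0$.

(b) Taking $O=\partial_VH_y$ gives $\omega(\partial_V^2H_y)=0$. Letting $s\to\infty$ in (3) gives $\omega(\dot V^2)=0$. Since $\dot V$ acts on $\Omega$, part (a) gives $\dot V=0$. If $c$ is an eigenvalue of $V$, then $V-cI$ is singular and commutes with $H_y$. Lemma 5 gives $V=cI$, and tracelessness gives $V=0$. ∎

## 3 Learning from a constant number of copies

### 3.1 Hidden directions have vanishing density

Proposition 6 says that no hidden direction fits inside a box. If we tile the lattice with large boxes, the number of hidden directions is controlled by the number of terms near their boundaries.

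**Theorem 7.** *For every $\alpha>0$ there are $L$ and $\lambda,\tau_0>0$, depending only on $d,k,\eta,\alpha$, such that the following holds. Let all sides of $\Lambda$ be at least $6L$, and index the rows of $K$ by the nonidentity Pauli strings of diameter less than $2L$. For any joint law of $(\theta,\sigma)$ with $\theta\sim\pi$ and $\mathbb E\Delta(\sigma,\theta)\le\tau_0m$,*
$$\mathbb E\operatorname{Tr}\big(I+\lambda^{-2}K(\sigma)^{\mathsf T}K(\sigma)\big)^{-1}\le\alpha m .$$

In particular, the expected number of singular values below $\lambda$ is at most $2\alpha m$. The proof is in Appendix B.

### 3.2 Algorithm and sample complexity

Theorem 7 confines $\theta$ near a subspace of small relative dimension. This alone does not locate $\theta$, because the subspace contains the direction of $\theta$ itself and its slowly varying rescalings. Our main theorem shows that the distribution of the disorder resolves the ambiguity.

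**Theorem 8.** *For every $d,k$ and $\eta,\varepsilon\in(0,1]$, there are constants $N,M,C$ and an algorithm with the following properties. It is given $\theta^0$, a model on a box with sides at least $M$, and $N$ copies of a state $\sigma$. It measures each qubit in a random Pauli basis and runs in time $O(n)$. For every joint law of $(\theta,\sigma)$ with $\theta\sim\pi$, its output satisfies*
$$\mathbb E\|\hat\theta-\theta\|_2^2\le\varepsilon^2m+C\,\mathbb E\Delta(\sigma,\theta).$$

The last term vanishes for ground states and for Gibbs states with $\beta\ge1$. More generally, $\sigma$ may be chosen adversarially after $\theta$ is drawn. It may be a product of ground states of large blocks, which can be prepared in constant depth. It may also be a Gibbs state subjected to depolarizing noise of rate $p$ on each qubit, in which case $\mathbb E\Delta=O(pm)$.

The algorithm cuts $\Lambda$ into blocks of constant size and decodes each block with a lookup table. The tables exist for the following reason. Suppose that two typical but distant parameter vectors explained the same data. The Gibbs variational principle and Theorem 7 force each of them to be close to an optimal-transport image of the data. The midpoint of these images would have essentially the entropy of $\pi$ but a smaller variance. This is impossible, because the Gaussian maximizes entropy at fixed variance. Appendix C gives the proof and constructs the tables.

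**Remark (The effect is quantum).** Delete the fields $X_x$ from the TFIM. Almost surely, the ground space is then spanned by one spin configuration and its global flip. Any number of copies therefore carries at most $n-1\le m$ bits about $\theta$. The Gaussian rate–distortion bound gives $\mathbb E\|\hat\theta-\theta\|_2^2\ge\eta^2m/4$ for every estimator.

## 4 High-precision learning with generic terms

Suppose now that no $P_j$ equals a single-qubit operator $Y_x$. Replace the terms by
$$E_j=P_j+\sum_{x\in\operatorname{supp}P_j}u_{j,x}Y_x,$$
where the $u_{j,x}\sim\mathcal N(0,\eta^2)$ are independent of each other and of $\theta\sim\pi$. The supports do not change. As usual in Hamiltonian learning, the learner knows the terms $E_j$ but not their coefficients.

**Theorem 9.** *There are constants $\ell_0,C$, depending only on $d,k$, such that the following holds when all sides of $\Lambda$ are at least $\ell_0$. Let $\beta\in[1,\infty]$ and $\varepsilon,\delta\in(0,\frac12]$. There is a polynomial-time algorithm, using neither $\theta^0$ nor $\beta$, that makes single-qubit measurements on*
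$$N=O\!\left(\Big(\frac n{\eta\delta}\Big)^{C}\frac1{\varepsilon^{2}}\right)$$
*copies of the Gibbs state of $\sum_j\theta_jE_j$. With probability at least $1-\delta$ over $\theta$, $u$ and the measurements, it returns $\hat v$ with $\max_j|\hat v_j-\theta_j/\theta_1|\le\varepsilon$.*

Only ratios can be learned uniformly in $\beta$, since rescaling a Hamiltonian leaves its ground state unchanged.

The crosstalk supplies one random equation per site, whereas each site may carry many unknowns. Proposition 6 closes the gap, because it bounds the dimension of the solution space by a boundary term. Every site at which a solution is not proportional to $\theta$ uses up one dimension. Such sites would have to proliferate exponentially with distance, which a lattice does not allow. The proof is in Appendix D.

## 5 Discussion

For quantum lattice models with weak disorder, thermally hidden directions have vanishing density, and low-energy states determine almost all of the couplings. In the mean-square sense, this answers the thermodynamic-limit question of [13] for ground states of disordered systems.

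Our constants come from compactness and real algebraic geometry. We give no explicit bound on the growth of $N$ with $1/\varepsilon$ in Theorem 8, or on the exponent in Theorem 9, and the proofs should be expected to give very large values. Theorem 8 needs the distribution of the disorder, and Theorem 9 needs known crosstalk. We do not prove high-precision recovery from ground states in an unperturbed Pauli model. Both proofs also use the small boundaries of boxes, so they do not cover expander graphs.

# Appendices

## A The lattice Reeh–Schlieder theorem: proof of Lemma 5

**Reduction to one example.** Allow $y$ to be complex. The equations $\operatorname{ad}_{H_y}^i(W)\phi=0$ are polynomial in $y$ and linear in each of $W$ and $\phi$. Projection along a projective variety preserves Zariski-closed sets [24]. Hence the set of $y$ admitting a solution with $W\ne0$ and $\phi\ne0$ is Zariski closed.

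It therefore suffices to find one $y$ outside this set. Some nonzero polynomial then vanishes on the set, and we take for $Q$ its real or imaginary part, whichever is nonzero.

**The example.** Enclose $\Omega$ in a cube of side $L$ inside $\Lambda$. Since the sides of $\Lambda$ are at least $3L$, one of its two translates by $L$ in the first direction also lies in $\Lambda$. Number the $2q$ sites of the two cubes along a nearest-neighbor path that exhausts the first cube before entering the second. All these sites lie in the window. Define Majorana operators
$$\gamma_{2i-1}=X_1\cdots X_{i-1}Z_i,\qquad\gamma_{2i}=X_1\cdots X_{i-1}Y_i .$$
Consider
$$H_0=\sum_{r=1}^{2q}2^rX_r+c_0\sum_{r=1}^{2q-1}Z_rZ_{r+1},$$
where $c_0>0$ is small enough that $H_0$ has simple spectrum on these $2q$ qubits. By Definition 1, $H_0$ is of the form $H_y$.

We have $X_r=i\gamma_{2r-1}\gamma_{2r}$ and $Z_rZ_{r+1}=i\gamma_{2r}\gamma_{2r+1}$. Writing $\gamma(c)=\sum_ac_a\gamma_a$ for $c\in\mathbb C^{4q}$, it follows that $[H_0,\gamma(c)]=\gamma(Ac)$. Here $A$ is Hermitian, purely imaginary and tridiagonal, with nonzero off-diagonal entries.

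Such a matrix has simple spectrum, and each eigenvector has a nonzero first coordinate. Complex conjugation pairs opposite eigenvalues. Since the dimension is even, zero is not an eigenvalue. The unit eigenvectors $c^{(r)}$ with positive eigenvalue give $2q$ fermionic modes $a_r=\gamma(c^{(r)})/\sqrt2$, and the projectors $a_r^\dagger a_r$ commute with $H_0$.

**No eigenvector has an annihilator on the first cube.** Let $\psi$ be an eigenvector of $H_0$. By simplicity, for each $r$ either $a_r\psi=0$ or $a_r^\dagger\psi=0$. Thus $\gamma(c)\psi=0$ for all $c$ in a space $\mathcal A$ spanned by $2q$ eigenvectors of $A$.

The projection of $\mathcal A$ onto the first $2q$ coordinates is surjective. Otherwise, some nonzero vector supported on those coordinates would be orthogonal to $\mathcal A$. By tridiagonality, this vector is $p(A)e_1$ for a nonzero polynomial $p$ of degree less than $2q$. Orthogonality would give $p$ at least $2q$ distinct roots.

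Now suppose that $W\neq0$ acts on the first cube and $W\psi=0$. Then $W$ is a polynomial in $\gamma_1,\dots,\gamma_{2q}$. Since $\psi$ is an eigenvector of the parity $\prod_rX_r$, the even and odd parts of $W$ each annihilate it. We may therefore assume that $W$ has definite parity $s\in\{0,1\}$.

For $c\in\mathcal A$, the graded commutator $\gamma(c)W-(-1)^sW\gamma(c)$ annihilates $\psi$, and it depends only on the first $2q$ coordinates of $c$. By surjectivity, the graded commutator of $W$ with each $\gamma_a$, $a\le2q$, annihilates $\psi$. Up to a factor $\pm2$, this operation deletes $\gamma_a$ from the monomials containing it, and it kills the other monomials. Apply it successively for the indices of a monomial of maximal degree in $W$. The result is a nonzero scalar annihilating $\psi$, a contradiction.

**Conclusion.** Let $W\neq0$ act on $\Omega$. The operators on $2q$ qubits form a space of dimension $16^q$. Hence the span of $\operatorname{ad}_{H_0}^i(W)$, $0\le i\le16^q$, is invariant under $\operatorname{ad}_{H_0}$, and their common kernel is invariant under $H_0$. If this kernel were nonzero, it would contain an eigenvector annihilated by $W$. So it is zero, and it remains zero after tensoring with the rest of the window. ∎

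## B Counting hidden directions: proof of Theorem 7

Choose $L$ with $4dkD/L\le\alpha/4$. Cut $\Lambda$ into *tiles*, which are boxes with sides in $[L,2L)$, and use Section 2.3 with $2L$ in place of $L$.

Call $j$ *interior* to a tile $\Omega$ if $(\operatorname{supp}P_j)^{+k}\subset\Omega$. A term is interior whenever one of its sites is farther than $2k$ from the outside of its tile. Hence at most $4dkDn/L\le\alpha m/4$ terms are interior to no tile. Let $K_\Omega$ be the submatrix with rows supported on $\Omega$ and columns interior to $\Omega$. Together, the $K_\Omega$ form a block-diagonal submatrix of $K$.

Call a tile *good* if $y\in\mathcal Y_t$ and every term meeting $\Omega^{+4R}$ has a coefficient of modulus at most $1/t$. By (1), we can fix $t$ so that each tile is good with probability at least $1-\alpha/4$.

**Cold states give invertible blocks.** There are $a,\varphi>0$ such that $\|K_\Omega(\omega)v\|_2\ge2\varphi\|v\|_2$ whenever $y\in\mathcal Y_t$ and $\omega$ is $(y,a)$-cold. Otherwise, compactness would give $y\in\mathcal Y_t$, a $(y,0)$-cold state and a unit null vector, contradicting Proposition 6(b).

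Let $e_\Omega$ be the trace-norm distance from the window marginal of $\sigma$ to the set of $(y,a)$-cold states. By continuity, there is a constant $e_0>0$ such that
$$\Omega\text{ good and }e_\Omega\le e_0\quad\Longrightarrow\quad\|K_\Omega(\sigma)v\|_2\ge\varphi\|v\|_2\ \text{ for all }v. \tag{4}$$

**Most tiles are nearly cold.** Fix $(\theta,\sigma)$, and choose $T$ with $\Delta_T=\Delta$. The cold states form a nonempty compact convex set. By duality, each good tile has a Hermitian $G_\Omega$ on its window with $\|G_\Omega\|\le1$ and
$$\sigma(G_\Omega)-\omega(G_\Omega)\ge e_\Omega\quad\text{for every }(y,a)\text{-cold }\omega .$$
Put $G=\sum_{\Omega\text{ good}}G_\Omega$, and let $\rho$ be the Gibbs state of $H-hG$ at temperature $T$.

The state $\rho$ is stationary for $H-hG$ and satisfies Lemma 4 for that Hamiltonian. Each site lies in boundedly many windows, and the coefficients near a good tile are bounded. Replacing $H-hG$ by $H$ therefore changes the expectation in (2) by at most $Ch\|O\|$. It changes each expectation in (3) by at most $Ch\|V\|^2$, for $h\le1$. For a sufficiently small constant $h>0$, the marginal of $\rho$ on every good window is thus $(y,a)$-cold.

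The variational principle for $H-hG$ gives
$$h\big(\sigma(G)-\rho(G)\big)\le\Delta_T(\sigma,\theta)-\Delta_T(\rho,\theta)\le\Delta(\sigma,\theta).$$
Consequently $\sum_{\Omega\text{ good}}e_\Omega\le\Delta(\sigma,\theta)/h$.

**Counting.** The good tiles with $e_\Omega>e_0$ contain, in expectation, at most $D(2L)^d\tau_0m/(he_0)$ interior columns. Choose $\tau_0$ to make this at most $\alpha m/4$. The tiles that are not good contain at most $\alpha m/4$ interior columns in expectation.

So all but an expected $3\alpha m/4$ columns belong to blocks satisfying (4). The matrix $K$ has at least as many singular values of size at least $\varphi$ as any of its submatrices. Each such value contributes at most $\lambda^2/\varphi^2$ to the trace, and every other value contributes at most $1$. Taking $\lambda^2=\alpha\varphi^2/4$ completes the proof. ∎

## C Learning from a constant number of copies: proof of Theorem 8

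We choose constants in the following order.

1. Put $\kappa=\varepsilon^2/7$, $s=\sqrt\kappa/5$ and $\alpha=s^6/5$.
2. Take $L,\lambda,\tau_0$ from Theorem 7.
3. Take $\tau\le\min(\tau_0,1)$ small enough for (8) below. This depends only on $d,k,L,\lambda,\tau_0$.
4. Let $\mathcal T$ be a finite $\kappa\tau$-net of $[0,1]$, and put $N=\lceil3^{(k+1)^d}/\tau^2\rceil$.
5. Take an integer $M\ge\max\{6L,\ 2s^{-2}\log|\mathcal T|,\ 10dkD/(\kappa\tau)\}$.

Cut $\Lambda$ into *blocks*, which are boxes with sides in $[M,2M)$. The terms contained in a block form a model on that block. In Sections C.1 and C.2, the symbols $m,\theta,\pi,K,\Delta_T$ refer to one block. Unmarked vector norms are Euclidean.

An *experiment* is a joint law of $(\theta,\omega,T)$, where $\theta\sim\pi$, $\omega$ is a state on the block, and $T\in\mathcal T$. Its *record* $r$ lists the bases and outcomes of random single-qubit Pauli measurements on $N$ copies of $\omega$.

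### C.1 Concentration of the posterior

We use the following facts about optimal transport. Let $U$ be a random vector with a density and finite second moment. Let $\nu_0,\nu_1$ have finite relative entropy with respect to $\pi$. By Brenier's theorem [26], there are maps $\Phi_i$ with $\Phi_i(U)\sim\nu_i$ that maximize the expected inner product with $U$ among all couplings. The optimal couplings can be chosen measurably in a parameter [26, Corollary 5.22].

Negative differential entropy is convex along the interpolation $(1-t)\Phi_0(U)+t\Phi_1(U)$ [21, Proposition 9.3.9]. Adding the quadratic potential of $\pi$ and evaluating at the midpoint law $\nu_{1/2}$ gives
$$0\le\mathrm{KL}(\nu_{1/2}\|\pi)\le\frac{\mathrm{KL}(\nu_0\|\pi)+\mathrm{KL}(\nu_1\|\pi)}2-\frac{\mathbb E\|\Phi_0(U)-\Phi_1(U)\|^2}{8\eta^2}. \tag{5}$$

**Lemma 10.** *Every experiment with $\mathbb E\Delta_T(\omega,\theta)\le\tau m$ satisfies $\mathbb E\|\theta-\mathbb E[\theta\mid r]\|^2\le\kappa m$.*

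*Proof.* The record gives an unbiased estimate of each $\omega(P_j)$ with variance at most $3^{|\operatorname{supp}P_j|}/N\le\tau^2$ [25]. Add independent $\mathcal N(0,\tau^2I)$ noise to these estimates, and call the result $\hat\mu$. It has a density, and $\mathbb E\|\hat\mu-\mu(\omega)\|^2\le2\tau^2m$.

Let $(\theta',\omega',T')$ be a conditionally independent copy of $(\theta,\omega,T)$ given $\hat\mu$. Since $\hat\mu$ is a randomized function of $r$,
$$\mathbb E\|\theta-\mathbb E[\theta\mid r]\|^2\le\mathbb E\|\theta-\mathbb E[\theta\mid\hat\mu]\|^2=\tfrac12\mathbb E\|\theta-\theta'\|^2. \tag{6}$$

*Step 1: two nearby transport maps.* Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of everything above. For the analysis only, introduce the side information
$$\Xi=(s\theta+\xi,\ s\theta'+\xi',\ T,\ T').$$
The capacity bound for the Gaussian channel gives
$$I(\theta,\theta';\Xi)\le s^2\eta^2m+2\log|\mathcal T|\le2s^2m .$$
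The pair $(\hat\mu,\Xi)$ has a density with respect to Lebesgue and counting measure, so $\hat\mu$ has a density given $\Xi$.

Conditionally on $\Xi$, transport $-\hat\mu$ optimally to the conditional laws of $\theta$ and of $\theta'$. Call the images $\tilde\theta$ and $\tilde\theta'$. Then
$$(\tilde\theta,\Xi)\text{ has the law of }(\theta,\Xi),\qquad\mathbb E\,\hat\mu\cdot\tilde\theta\le\mathbb E\,\hat\mu\cdot\theta, \tag{7}$$
and likewise for the primed variables. Averaging (5) over $\Xi$ gives
$$\mathbb E\|\tilde\theta-\tilde\theta'\|^2\le4\eta^2\big(I(\theta;\Xi)+I(\theta';\Xi)\big)\le16s^2m .$$

*Step 2: the state $\omega$ also has low free energy for $\tilde\theta$.* Put $v=\tilde\theta-\theta$. Both vectors have law $\pi$, so $\mathbb E\|v\|^2\le4m$. Since $T$ is part of $\Xi$, (7) gives $\mathbb EF_T(\tilde\theta)=\mathbb EF_T(\theta)$. Using also $\mathbb E\,\hat\mu\cdot v\le0$,
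$$\mathbb E\Delta_T(\omega,\tilde\theta)=\mathbb E\Delta_T(\omega,\theta)+\mathbb E\,\mu(\omega)\cdot v\le\tau m+\mathbb E(\mu(\omega)-\hat\mu)\cdot v\le4\tau m .$$

*Step 3: the score along $v$ is small.* Write $K=K(\omega)$, and let $\vartheta$ be $\theta$ or $\tilde\theta$. In this step $C$ depends only on $d,k,L$. Put
$$G=-\sum_O\operatorname{sgn}\big((K\vartheta)_O\big)\,O,$$
where $O$ runs over the rows of $K$. Consider the energy of $e^{-ihG}\omega e^{ihG}$ under $H(\vartheta)$ as a function of $h$. Its derivative at zero is $-\|K\vartheta\|_1$. By locality, its second derivative is at most $\|[G,[G,H(\vartheta)]]\|\le C\|\vartheta\|_1$.

The entropy does not change, so the energy cannot drop by more than $\Delta_T(\omega,\vartheta)$. Hence
$$h\|K\vartheta\|_1\le\Delta_T(\omega,\vartheta)+Ch^2\|\vartheta\|_1 .$$
Taking $h=\sqrt\tau$ gives $\mathbb E\|K\vartheta\|_1\le C\sqrt\tau\,m$.

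The matrix $K$ has at most $Cm$ rows. In each row, the nonzero entries have modulus at most $2$ and lie in a fixed set of at most $C$ positions. Since $\vartheta\sim\pi$, we get $\mathbb E\|K\vartheta\|_3^3\le Cm$. Cauchy–Schwarz then gives $\mathbb E\|K\vartheta\|^2\le C\tau^{1/4}m$. For sufficiently small $\tau$,
$$\mathbb E\|Kv\|^2\le\lambda^2m. \tag{8}$$

*Step 4: the vector $v$ is small.* By (7), $\mathbb E(s\theta+\xi)\cdot v=0$ and $\mathbb E\|\theta+v\|^2=\mathbb E\|\theta\|^2$. Together these give
$$\mathbb E\|v\|^2=-2\,\mathbb E\,\theta\cdot v=\frac2s\,\mathbb E\,\xi\cdot v .$$
Let $\Gamma=I+\lambda^{-2}K^{\mathsf T}K$. By (8), $\mathbb E\,v^{\mathsf T}\Gamma v\le5m$. Since $\xi$ is independent of $\omega$, Theorem 7 gives
$$\mathbb E\,\xi^{\mathsf T}\Gamma^{-1}\xi=\mathbb E\operatorname{Tr}\Gamma^{-1}\le\alpha m .$$
Cauchy–Schwarz yields $\mathbb E\,\xi\cdot v\le\sqrt{5\alpha}\,m=s^3m$. Thus $\mathbb E\|\tilde\theta-\theta\|^2\le2s^2m$, and the same holds for the primed variables.

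By the triangle inequality, $\mathbb E\|\theta-\theta'\|^2\le(4+2\sqrt2)^2s^2m\le50s^2m$. Now (6) proves the lemma. ∎

### C.2 A decoder for all experiments

A *table* is a map $f$ from the finite set of records to the cube $\theta^0+[-2/\sqrt\kappa,2/\sqrt\kappa]^m$. Consider the payoff
$$\mathbb E\big[\|f(r)-\theta\|^2-\Delta_T(\omega,\theta)/\tau\big].$$
Every experiment admits a table with payoff at most $4\kappa m$:

- If $\mathbb E\Delta_T>\tau m$, the constant table $\theta^0$ has negative payoff.
- Otherwise, project $\mathbb E[\theta\mid r]$ onto the cube. The mean squared distance from $\theta$ to the cube is at most $\kappa m$, and projection is nonexpansive. Lemma 10 therefore bounds the mean squared error by $4\kappa m$.

The tables form a compact convex set, and the experiments form a convex set. The payoff is continuous and convex in the table, and affine in the experiment. By the minimax theorem [27], a single table has payoff at most $4\kappa m$ against every experiment.

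The largest payoff against a given table is
$$\Psi(f)=\mathbb E_{\theta\sim\pi}\max_{\omega,\ T\in\mathcal T}\Big\{\sum_r\mathbb P(r\mid\omega)\,\|f(r)-\theta\|^2-\Delta_T(\omega,\theta)/\tau\Big\}.$$
This formula involves only explicit continuous functions of boundedly many variables, with at most quadratic growth in $\theta$. Truncating the Gaussian integral and searching over grids therefore finds a table with $\Psi(f)\le5\kappa m$. The time needed depends only on $d,k,\eta,\varepsilon$. For this table, every experiment satisfies
$$\mathbb E\|f(r)-\theta\|^2\le5\kappa m+\tau^{-1}\,\mathbb E\Delta_T(\omega,\theta). \tag{9}$$

### C.3 End-to-end guarantee

We return to the whole lattice. The algorithm computes a table for each block $B$ and applies it to the record of that block. For each term contained in no block, it outputs $\theta^0_j$. The running time is $O(n)$.

The number of these crossing terms is $m_\partial\le2dkDn/M\le\kappa\tau m/5$. Subadditivity of entropy bounds the free energy of $\sigma$ from below. A product of block minimizers bounds $F_T(\theta)$ from above. Together they give, for every $T$,
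$$\sum_B\Delta_T(\sigma_B,\theta_B)\le\Delta_T(\sigma,\theta)+2\sum_{j\text{ crossing}}|\theta_j| .$$
Choose $T$ to minimize the right side, and round it to $\mathcal T$. Since $S(\omega)\in[0,|B|\log2]$ on a block, rounding increases the left side by at most $\kappa\tau m$.

With this rounded temperature, each $(\theta_B,\sigma_B,T)$ is an experiment. Summing (9), and using $\mathbb E|\theta_j|\le2$, gives
$$\mathbb E\|\hat\theta-\theta\|^2\le5\kappa m+\frac{\mathbb E\Delta(\sigma,\theta)+4m_\partial+\kappa\tau m}\tau+m_\partial\le7\kappa m+\frac{\mathbb E\Delta(\sigma,\theta)}\tau .$$
This is Theorem 8 with $C=1/\tau$. ∎

## D High-precision learning: proof of Theorem 9

Let $J_x=\{j:x\in\operatorname{supp}P_j\}$. Write $\theta_x$ and $v_x$ for restrictions to $J_x$, and put $u_x=(u_{j,x})_{j\in J_x}$. Then
$$H=\sum_j\theta_jP_j+\sum_xb_xY_x,\qquad b_x=\theta_x\cdot u_x .$$
We apply Section 2.3 to the model enlarged by the $Y_x$, whose coefficients are $(\theta,b)$. The bound (1) still holds, because $Q(\theta,b)$ is a nonzero polynomial in the Gaussian variables $(\theta,u)$.

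Let $\Pi_x$ be the projection orthogonal to $\theta_x$. By rotation invariance, we can write
$$u_x=b_x\theta_x/\|\theta_x\|_2^2+\Pi_xg_x, \tag{10}$$
where the $g_x\sim\mathcal N(0,\eta^2I)$ are independent of each other and of $(\theta,b)$. In particular, $g$ is independent of the Gibbs state.

Put $\chi=2d+D+1$, and fix an integer $p$ with
$$(1+1/\chi)^p>(2pk+1)^d .$$
Set $L=2pk+1$ and $\ell_0=3L$. Fix a site $x_0$, and write $\Lambda_r=\{x_0\}^{+r}$ and $\Omega=\Lambda_{pk}$. For a coefficient vector $v$, let $E(v)=\sum_jv_jE_j$. Only terms meeting $\Omega$ enter its commutators with operators on $\Omega$.

### D.1 Exact local uniqueness

**Lemma 11.** *Suppose that $Q(y)\ne0$, that all $\theta_j$ in the window are nonzero, and that $\omega$ is $(y,0)$-cold. Then the following holds for almost every $(g_x)_{x\in\Omega}$. If $\omega(\partial_{E(v)}O)=0$ for all $O$ on $\Omega$, then $v_{x_0}$ is a multiple of $\theta_{x_0}$.*

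*Proof.* Consider real pairs $z=(v,w)$, where $v$ is indexed by the terms meeting $\Omega$ and $w$ by the sites of $\Omega$. Put $V(z)=\sum_jv_jP_j+\sum_xw_xY_x$ and
$$\mathcal N=\{z:\omega(\partial_{V(z)}O)=0\text{ for all }O\text{ on }\Omega\}.$$
This space does not depend on $g$, and it contains $z^*=(\theta,b)$ by (2). Write $z_x=(v_x,w_x)$, and call $x$ *flat* for $z$ if $z_x$ is a multiple of $z_x^*$.

A vector $v$ as in the lemma gives an element of $\mathcal N$ satisfying the *site equations*
$$w_x=v_x\cdot u_x,\qquad x\in\Omega .$$
The vector $z^*$ satisfies them too. By (10), the equation at $x$ is affine in $g_x$, and it holds identically in $g_x$ exactly when $x$ is flat.

*Step 1: a shell determines its interior.* Let $r\in\{0,k,\dots,(p-1)k\}$ and $\Sigma_r=\Lambda_{r+k}\setminus\Lambda_r$. Suppose that $z\in\mathcal N$ and $z_x=0$ on $\Sigma_r$. Each term of $V(z)$ then lies inside $\Lambda_r$ or is disjoint from $\Lambda_{r+k}$. The inner part $V_{\rm in}$ therefore satisfies $\omega(\partial_{V_{\rm in}}O)=0$ for all $O$ on $\Lambda_{r+k}$. Proposition 6(b) gives $V_{\rm in}=0$. The Pauli strings are distinct, so $z_x=0$ on $\Lambda_r$.

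*Step 2: a dimension bound.* For $B\subset\Sigma_r$, let $\mathcal E_{r,B}$ be the space of restrictions $(z_x)_{x\in\Lambda_r}$ of those $z\in\mathcal N$ that are flat on $\Sigma_r\setminus B$.

The shell is a union of slabs, and nonempty slabs in different coordinate directions intersect. So it has at most two nearest-neighbor components, and $\Sigma_r\setminus B$ has at most $2+2d|B|$. Adjacent flat sites have the same constant of proportionality, because they share an edge term with $\theta_j\neq0$. Each site of $B$ contributes at most $D+1$ further parameters. Step 1 now gives
$$\dim\mathcal E_{r,B}\le2+\chi|B| .$$

*Step 3: each nonflat site costs a dimension.* Impose the site equations of $\Lambda_r$ on $\mathcal E_{r,B}$ one at a time. The space reached just before site $x$ does not depend on $g_x$. If it contains a vector that is not flat at $x$, its dimension drops by one for almost every $g_x$. By Fubini's theorem, almost every $g$ has this property at every step, for all of the finitely many pairs $(r,B)$. Fix such a $g$.

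*Step 4: exponential growth.* Suppose that $z\in\mathcal N$ satisfies all site equations and is not flat at $x_0$. Let $a_i$ count its nonflat sites in $\Lambda_{ik}$, so $a_0=1$. Apply Step 3 with $r=ik$, taking for $B$ the nonflat sites of $z$ in $\Sigma_r$.

The dimension drops at least $a_i$ times. The final space has dimension at least two, since it contains the restrictions of $z$ and $z^*$. Hence $a_i\le\chi(a_{i+1}-a_i)$ for all $i<p$. It follows that $a_p\ge(1+1/\chi)^p>|\Omega|$, a contradiction. ∎

### D.2 Polynomial stability

We use three facts from real algebraic geometry [28].

- A set defined from semialgebraic sets by quantifiers is semialgebraic.
- A positive semialgebraic function of $t>0$ exceeds $t^C$ for some $C$ and all sufficiently small $t$.
- In a semialgebraic family of subsets of the line, the number of connected components is uniformly bounded.

Let $\mathcal Z_t$ be the compact set of pairs $(y,\omega)$ such that $y\in\mathcal Y_t$, all $\theta_j$ in the window satisfy $|\theta_j|\ge t$, and $\omega$ is $(y,0)$-cold. Define
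$$\operatorname{osc}_{x}(v)=\max_{i,j\in J_x}|v_i/\theta_i-v_j/\theta_j| .$$
For $(y,\omega)\in\mathcal Z_t$, let $\mathcal B(y,\omega,t,\tau)$ be the set of $g=(g_x)_{x\in\Omega}$ with $\|g\|_\infty\le1/t$ for which some $v$, indexed by the terms meeting $\Omega$, satisfies
$$|v_j|\le|\theta_j|\ \text{ for all }j,\qquad\operatorname{osc}_{x_0}(v)\ge t,\qquad\max_O|\omega(\partial_{E(v)}O)|\le\tau .$$
Here $O$ ranges over the Pauli strings on $\Omega$. These sets form a semialgebraic family.

**The bad sets contain no cube.** For each $t$ there is $\tau>0$ such that none of these sets contains a closed axis-parallel cube of side $t$. Otherwise, let $\tau\to0$ and pass to a subsequence along which $(y,\omega)$ and the cubes converge. The vectors $v$ are bounded, so every point of the limiting cube lies in $\mathcal B(y,\omega,t,0)$. This set has measure zero by Lemma 11, a contradiction.

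The supremum of the admissible $\tau\le1$ is a positive semialgebraic function of $t$. So $\tau=t^{C_1}$ is admissible for some $C_1$ and all small $t$.

**The bad sets have small probability.** Let $\mathcal B_0=\mathcal B(y,\omega,t,t^{C_1})$. For each coordinate direction $e_i$ in turn, define
$$\mathcal B_i=\{g:g+[0,t]e_i\subset\mathcal B_{i-1}\}.$$
The last of these sets is empty, because $\mathcal B_0$ contains no cube. Every line parallel to $e_i$ meets $\mathcal B_{i-1}$ in boundedly many intervals, so it meets $\mathcal B_{i-1}\setminus\mathcal B_i$ in length at most $Ct$. The coordinates of $g$ are independent, with densities at most $1/\eta$. Hence $\mathbb P(g\in\mathcal B_0)\le Ct/\eta$.

**A global bound.** Let $\sigma$ be the Gibbs state, and let $\omega$ be its window marginal. The pair $(y,\omega)$ is independent of $g$. By (1) and the preceding bound, the conditions
$$(y,\omega)\in\mathcal Z_t,\qquad\|g\|_\infty\le1/t,\qquad g\notin\mathcal B_0$$
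hold with probability at least $1-Ct^{1/C}/\eta$. Take $t=(\eta\delta/n)^{C_2}$ with $C_2$ large. Then $t\le1/n$, and with probability at least $1-\delta/2$ these conditions hold at every site $x_0$. Assume from now on that they do.

Let $K_{O,j}=\sigma(\partial_{E_j}O)$, where $O$ ranges over the Pauli strings of diameter less than $L$. Suppose that $v_1=0$ and $\max_j|v_j/\theta_j|=1$. If $\|Kv\|_\infty\le t^{C_1}$, then $\operatorname{osc}_x(v)<t$ at every site. Adjacent sites share a term, so summing along a path gives $|v_j/\theta_j|<nt\le1$ for all $j$, a contradiction. By homogeneity and $|\theta_j|\le1/t$,
$$\|Kv\|_\infty\ge t^{C_1+1}\|v\|_\infty\qquad\text{whenever }v_1=0. \tag{11}$$

### D.3 Algorithm and complexity analysis

By locality, only $O(n)$ entries of $K$ can be nonzero. Each is a known combination of $O(1)$ expectations of bounded-weight Pauli strings. By (10), the coefficients in these combinations are $O(t^{-2})$.

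Random single-qubit Pauli measurements and Hoeffding's inequality therefore give an estimate $\hat K$ with entrywise error $\varepsilon'$, with probability at least $1-\delta/2$, from $O(t^{-4}\varepsilon'^{-2}\log(n/\delta))$ copies. The algorithm solves the linear program
$$\hat v\in\operatorname{argmin}\big\{\|\hat Kv\|_\infty:\ v_1=1,\ \|v\|_\infty\le t^{-2}\big\}.$$
The vector $v^*=\theta/\theta_1$ is feasible and satisfies $Kv^*=0$. Hence $\|K(\hat v-v^*)\|_\infty\le2m\varepsilon't^{-2}$, and (11) gives
$$\|\hat v-v^*\|_\infty\le2m\varepsilon'\,t^{-C_1-3}.$$
Taking $\varepsilon'=\varepsilon t^{C_1+3}/(2m)$ proves Theorem 9. ∎
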